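# On the precision attainable in polynomial time for nonlinear models with a sparse linear index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the law of $y_i$ be a known function of $X_i^\top\beta$, where $\beta\in\mathbb R^p$ is $s$-sparse. Let $\delta(\tau)$ be the smallest fraction of the variance of the index that one response explains, over all priors on the index with variance at least $\tau^2$. We give a polynomial-time estimator that has error $O(\tau)$ on every bounded, well-conditioned design from $O(s\ln p/\delta(\tau))$ observations, up to a factor $\ln(1/\tau)$. We also show that no estimator of degree $o(s)$ can manage with fewer than a constant times $s\ln p/\delta(\tau)$. No convexity, monotonicity or differentiability is assumed. This gives a criterion for the rate $\sqrt{s\ln p/n}$ that is sufficient for polynomial time and necessary for low degree. As an application, Gaussian noise inside a polynomial link reduces the problem to a convex one, however much the link oscillates, unless the link is symmetric. For an explicit entire link, by contrast, the sample size needed rises from about $s$ to about $s^2$.

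*Keywords and phrases.* Sparsity, nonlinearity, regularization, correlation ratio, mirror descent, low-degree estimator, analytic.

*AMS subject classification.* Primary 62J02; secondary 62J12, 68Q17.

## 1 Introduction

The data in this paper are independent responses
$$
y_i\sim P_{X_i^\top\beta},\qquad i=1,\dots,n, \tag{1.1}
$$
where $X_i^\top$ is the $i$th row of a design matrix $X\in\mathbb R^{n\times p}$ and $\beta$ has at most $s$ nonzero coordinates. The family $\{P_t:t\in I\}$, with $I=[-1,1]$, consists of known probability measures on a space $\mathcal Y$. We assume only that $t\mapsto P_t$ is continuous in total variation. Examples are exponential linear models, nonlinear regression $y=f(t)+\epsilon$, and regression $y=f(t+\xi)+\epsilon$ with noise inside the nonlinearity.

Chi [5, 6] showed for several such models that $\ell_0$- and $\ell_1$-regularized estimators have error of order $\sqrt{s\ln p/n}$, and in [7] he treated general smooth likelihoods. The reason given in [6] for preferring $\ell_1$ is computational. For a general model, however, the loss is not convex, and the $\ell_1$ penalty does not by itself yield an algorithm. The question is therefore for which models a tractable estimator can match the $\ell_0$ estimator.

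Answers exist when either the model or the design is special. General designs can be handled if the loss is convex or the link is monotone (cf. [19, 21]). General models can be handled if the design is Gaussian. There, sliced inverse regression attains a rate governed by $\operatorname{Var}\mathsf E(X_i^\top\beta\mid y_i)$ [16]. When this variance vanishes, the generative exponent of [8] takes over; see [4] for sparse vectors and [13] for spherically symmetric designs. We know of no earlier characterization in which both the model and the design are general.

Our purpose is to give one. It involves the variance used in [16], minimized over all laws of the index. A law that makes this variance small can be hidden in a nearly orthogonal design, which gives a lower bound. If there is no such law, duality produces a rule that improves any guess of the index from one response, and the rule can replace the gradient of a loss.

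The lower bounds are unconditional statements about low-degree estimators. Such bounds are standard evidence of computational hardness [15, 18], but they do not cover all polynomial-time algorithms (cf. [3]).

## 2 Main results

Write $V_1,\dots,V_p$ for the columns of $X$, with $p\ge3$, and $X_U$ for the submatrix with rows in $U$. As in [6], let $\operatorname{spt}(v)$ be the support of $v$ and $\mathcal D(I)=\{v:Xv\in I^n\}$.

A *prior* is a probability measure $\pi$ on $I$. Given a prior, $(t,y)$ denotes a pair with $t\sim\pi$ and $y\sim P_t$. For $0<\tau\le1$ define
$$
\delta(\tau)=\inf_{\pi:\ \operatorname{Var}t\ge\tau^2}\frac{\operatorname{Var}\mathsf E(t\mid y)}{\operatorname{Var}t},
\qquad
J=\inf_{\tau}\frac{\delta(\tau)}{\tau^2}
=\inf_{\pi:\ \operatorname{Var}t>0}\frac{\operatorname{Var}\mathsf E(t\mid y)}{(\operatorname{Var}t)^2}.
$$
Both depend only on the one-parameter family $\{P_t\}$.

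### 2.1 Conditions and error bounds

Fix $s\ge1$, $0<\kappa\le K$ and $q\in[0,1)$.

**Condition H1.** $|X_{ij}|\le K$ for all $i,j$, $\beta\in\mathcal D(I)$, and $|\operatorname{spt}(\beta)|\le s$.

Put $\rho_U(d)=\|X_Ud\|_2/(\kappa\sqrt n)$. Call a set $U$ of rows *good* if it satisfies the restricted eigenvalue inequality
$$
\|d\|_2\le\rho_U(d)+\frac{\|d\|_1}{4\sqrt s},\qquad\text{all } d\in\mathbb R^p. \tag{2.1}
$$
Any superset of a good set is good.

**Condition H2.** A uniformly random set of $\lceil n/2\rceil$ rows is good with probability at least $1-q$.

Our estimators read the rows in a uniformly random order. Let $\mathcal E$ be the event that the last $\lceil n/2\rceil$ rows form a good set, so that $\Pr(\mathcal E)\ge1-q$.

**Theorem 2.1.** *Assume Conditions H1 and H2. Let $\tau=2^{-m}$ with $m\ge0$ an integer, and suppose*
$$
n\ge2^{16}\,\frac{K^2}{\kappa^2}\,s\ln p\,\sum_{j=1}^m\frac1{\delta(2^{-j})}. \tag{2.2}
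$$
*Then the estimator constructed in Section 2.2 satisfies*
$$
\mathsf E\big[\|\widehat\beta-\beta\|_2^2;\,\mathcal E\big]\le64\tau^2/\kappa^2. \tag{2.3}
$$
*It requires $O(np)$ operations and the solution of $m$ convex $\ell_1$-regularized problems.*

The estimator uses a finite table of functions of a single response. The table depends on $\{P_t\}$ and $\tau$ but not on $X$. We count the evaluation of one of these functions as one operation, as one would for a likelihood.

For the converse, say that an estimator has *degree $D$* if each of its coordinates has the form
$$
\sum_{|A|\le D}f_A\big(y_1,\dots,y_n,(V_j)_{j\in A}\big).
$$
Here the $f_A$ are arbitrary measurable functions which, for fixed responses, grow at most polynomially in the columns. This is coordinate degree in the sense of [15], with whole columns as coordinates. The class contains every polynomial of degree $D$ in $X$ whose coefficients are arbitrary functions of the responses.

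In the lower bounds the model is fixed, $s\to\infty$, $p\ge s^4$ and $1\le D=o(s)$. The pair $(X,\beta)$ is random and (1.1) holds given this pair. The design has an additional column of ones, so the dimension is $p+1$ and the sparsity is $s+1$.

**Theorem 2.2.** *Fix $\tau\in(0,1]$ and $\delta>\delta(\tau)$. Let $n\to\infty$ with $n\le s\ln p/(8\delta)$. There is a law of $(X,\beta)$, with $X_{ij}=\pm1$ and satisfying Condition H1, under which every estimator of degree $D$ has*
$$
\mathsf E\|\widehat\beta-\beta\|_2^2\ge(1-o(1))\,\tau^2. \tag{2.4}
$$
*There is an absolute constant $C_0$ such that, if $n\ge C_0s\ln p$, then with probability tending to one $X$ satisfies Condition H2 with $\kappa=1/2$ and $q=o(1)$.*

The sum in (2.2) is at most $m/\delta(\tau)$. So the two sample sizes differ by at most an absolute constant times $\ln(1/\tau)$. For the usual rate of convergence, the logarithm disappears.

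**Corollary 2.3.** *There are absolute constants $C,c_0>0$ with the following properties.*

*(1) If $J>0$, then under Conditions H1 and H2, for every $n$ and a suitable $m$,*
$$
\mathsf E\big[\|\widehat\beta-\beta\|_2^2;\,\mathcal E\big]\le\frac{CK^2}{\kappa^4}\cdot\frac{s\ln p}{Jn}.
$$

*(2) If $J<J'\le c_0$, there are designs as in Theorem 2.2, with $n\ge C_0s\ln p$, on which every estimator of degree $D$ has risk at least $s\ln p/(9J'n)$ for large $s$.*

Thus the rate $\sqrt{s\ln p/n}$ is attainable in polynomial time if $J>0$. If $J=0$, low-degree estimators cannot attain it with any constant.

The next result applies also when $\delta(\tau)=0$. Call a prior *$k$-blind* if it is not a point mass and $\mathsf E(t^j\mid y)$ is almost surely constant for $j=1,\dots,k$. Let $k^*$ be the least $k$ for which there is no $k$-blind prior.

**Theorem 2.4.** *(1) Suppose there is no $k$-blind prior. For each $\tau\in(0,1]$ there is $C$, depending only on the model, $k$ and $\tau$, such that the following holds. Under Conditions H1 and H2, if $n\ge C(K^2s/\kappa^2)^k\ln p$, then (2.3) can be attained with $O(np^k)$ operations and one convex problem.*

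*(2) Let $k\ge2$. Suppose some $(k-1)$-blind prior has variance $\tau^2$ and shares its first $k-1$ moments with a normal law. If $n\le s^k/D^{k-1}$, there is a law of $(X,\beta)$ under which (2.4) holds for every estimator of degree $D$. If also $n\ge C_0s\ln p$, then with probability tending to one Conditions H1 and H2 hold with $K=3\sqrt{\ln(np)}$, $\kappa=1/2$ and $q=o(1)$.*

The moment requirement is void for $k\le3$. So the powers of $s$ in the two parts agree whenever $k^*$ is 2 or 3. For $k^*\ge4$ we show that they agree in examples, but we do not know whether they always do.

Condition H2 is close to the usual design conditions. For i.i.d. rows it asks only that half of the sample satisfy (2.1). This holds for well-conditioned sub-Gaussian rows once $n\gtrsim s\ln p$ (cf. [17]). For a fixed design, let $a_X$ and $b_X$ be the least and greatest of the $\|V_j\|_2^2/n$, and let $\mu_X$ be the largest absolute cosine between two columns. By Hoeffding's inequality, with probability at least $1-q$ the normalized Gram matrix of a random half is entrywise within $\varepsilon=2K^2\sqrt{\ln(2p^2/q)/n}$ of $X^\top X/n$. Hence Condition H2 holds with $\kappa^2=a_X/2$ if $16s(b_X\mu_X+\varepsilon)\le a_X$. This is a coherence condition of the kind used in [6].

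There is also a simple sufficient condition for $J>0$. Suppose a bounded statistic $T$ has mean $g(t)=\int T\,dP_t$ with $g'\ge1$ on $I$. Then $\operatorname{Cov}(\mathsf E(t\mid y),T(y))=\operatorname{Cov}(t,g(t))\ge\operatorname{Var}t$. By the Cauchy–Schwarz inequality,
$$
J\ge\|T\|_\infty^{-2}. \tag{2.5}
$$

### 2.2 Proofs of the upper bounds

We state three lemmas, deduce the theorems, and then prove the lemmas. Let $\gamma(t)=(t,\dots,t^k)^\top$. The variance of a vector means the trace of its covariance matrix. Theorem 2.1 needs only $k=1$.

**Lemma 2.5.** *Let $\delta,\tau\in(0,1]$. Suppose $\operatorname{Var}\mathsf E(\gamma(t)\mid y)\ge\delta\operatorname{Var}\gamma(t)$ for every prior with $\operatorname{Var}\gamma(t)\ge\tau^2$. Then there is a rule $a:\mathcal Y\times\mathbb R^k\to I^k$, with only finitely many distinct functions $a(\cdot,z)$, such that for all $z\in\mathbb R^k$ and $t\in I$,*
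$$
\int\|a(y,z)-\gamma(t)\|_2^2\,P_t(dy)\le(1-\delta)\|z-\gamma(t)\|_2^2+2\delta\tau^2. \tag{2.6}
$$

Choosing a direction of progress by duality is in the spirit of Blackwell [2]. We feed the rule into the $p$-norm form of mirror descent [11] and restart it in stages, as is done for convex losses in [1, 14].

Suppose that matrices $M_i\in\mathbb R^{k\times p'}$, with $p'\ge3$, and a vector $w^*$ satisfy
$$
M_iw^*=\gamma(X_i^\top\beta),\qquad\|M_i^\top b\|_\infty\le\|b\|_2\quad\text{for all } b. \tag{2.7}
$$
Let $r=2\ln p'$, $L=6\ln p'$ and $\Psi(\theta)=\|\theta\|_r^2/(2L)$. A *pass* of length $N$ from $w_0$ starts with $\theta_1=0$. For $l=1,\dots,N$ it takes the next unread row $i$ and sets
$$
w_l=w_0+\nabla\Psi(\theta_l),\qquad z_l=M_iw_l,\qquad
\theta_{l+1}=\theta_l+M_i^\top\big(a(y_i,z_l)-z_l\big).
$$
It returns the average $\bar w$ of $w_1,\dots,w_N$.

**Lemma 2.6.** *Let $U$ be the set of rows still unread after the pass. Conditionally on everything read before the pass,*
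$$
\mathsf E\,\frac1n\sum_{i\in U}\|M_i(\bar w-w^*)\|_2^2\le2\tau^2+\frac{L\|w_0-w^*\|_1^2}{\delta N}.
$$

**Lemma 2.7.** *Let $R_U(\bar v)$ be a minimizer of $\rho_U(v-\bar v)+\|v\|_1/(4\sqrt s)$ over $v\in\mathbb R^p$. If $U$ is good, then $d=R_U(\bar v)-\beta$ satisfies*
$$
\|d\|_2\le4\rho_U(\bar v-\beta),\qquad\|d\|_1\le16\sqrt s\,\rho_U(\bar v-\beta).
$$

*Proof of Theorem 2.1 and Corollary 2.3 (1).* Take $k=1$, $M_i=X_i^\top/K$ and $w^*=K\beta$. Let $U_0$ be the set of all rows and $v_0=\bar v_0=0$, so that $v_0=R_{U_0}(\bar v_0)$. For $j=1,\dots,m$, run a pass from $Kv_{j-1}$ of length
$$
N_j=\Big\lceil\frac{2^{14}K^2s\ln p}{\kappa^2\delta(2^{-j})}\Big\rceil,
$$
using the rule for the parameters $\delta(2^{-j})$ and $2^{-j}$. Denote its output by $K\bar v_j$ and the set of unread rows by $U_j$, and put $v_j=R_{U_j}(\bar v_j)$. The estimator is $\widehat\beta=v_m$.

Let $\mathcal E_j$ be the event that $U_j$ is good. It is determined by the first $j$ passes. By (2.2), $\sum N_j\le n/2$, so $\mathcal E\subset\mathcal E_m\subset\dots\subset\mathcal E_0$. Put
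$$
e_j=\mathsf E\big[\|X_{U_j}(\bar v_j-\beta)\|_2^2/n;\,\mathcal E_j\big].
$$
Since $X\beta\in I^n$, we have $e_0\le1$. Applying Lemma 2.6 on $\mathcal E_{j-1}$, and Lemma 2.7 to $v_{j-1}$, gives
$$
e_j\le2\cdot4^{-j}+\frac{6K^2\ln p}{\delta(2^{-j})N_j}\cdot\frac{256s}{\kappa^2}\,e_{j-1}\le2\cdot4^{-j}+\frac{e_{j-1}}8 .
$$
By induction $e_j\le4\cdot4^{-j}$. The first inequality of Lemma 2.7 now gives (2.3).

If $J>0$, the sum in (2.2) is at most $2\cdot4^m/J$. Take the largest $m\ge0$ with $2^{17}4^mK^2s\ln p\le\kappa^2Jn$, or $m=0$ if there is none. Then (2.2) holds and $4^{-m}\le2^{19}K^2s\ln p/(\kappa^2Jn)$, which proves Corollary 2.3 (1). $\square$

*Proof of Theorem 2.4 (1).* We have
$$
\operatorname{Var}\mathsf E(\gamma(t)\mid y)=\sup_{a:\mathcal Y\to I^k}\mathsf E\big[2\langle a(y),\gamma(t)\rangle-\|a(y)\|_2^2\big]-\|\mathsf E\gamma(t)\|_2^2 .
$$
For fixed $a$, the expression on the right is weakly continuous in $\pi$. Hence the left side is lower semicontinuous. It is positive on the compact set of priors with $\operatorname{Var}\gamma(t)\ge\tau^2$, because none of them is $k$-blind. So Lemma 2.5 applies with some $\delta>0$.

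Let $p'=p+\dots+p^k$ and $w^*=(K\beta,\dots,(K\beta)^{\otimes k})$. Let row $l$ of $M_i$ equal $(X_i/K)^{\otimes l}$ on the $l$th block and zero elsewhere. Then (2.7) holds. The set of all rows is good, so Lemma 2.7 with $\bar v=0$ gives $\|\beta\|_1\le16\sqrt s/\kappa$. Thus $\|w^*\|_1\le k(16K\sqrt s/\kappa)^k$.

Run one pass of length $\lfloor n/2\rfloor$ from $0$, and let $K\bar v$ be the first block of its output. For large $C$, Lemma 2.6 gives $\mathsf E\|X_U(\bar v-\beta)\|_2^2/n\le4\tau^2$. By Lemma 2.7, $\widehat\beta=R_U(\bar v)$ satisfies (2.3). $\square$

*Proof of Lemma 2.5.* Fix $z\in I^k$. For measurable $a:\mathcal Y\to I^k$, define the continuous function
$$
h_a(t)=\int\|a(y)-\gamma(t)\|_2^2\,P_t(dy)-(1-\delta)\|z-\gamma(t)\|_2^2-\tfrac32\delta\tau^2 .
$$
For any prior $\pi$, the posterior mean $a(y)=\mathsf E(\gamma(t)\mid y)$ has Bayes risk
$$
\operatorname{Var}\gamma(t)-\operatorname{Var}\mathsf E(\gamma(t)\mid y)\le(1-\delta)\operatorname{Var}\gamma(t)+\delta\tau^2 .
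$$
This follows from the hypothesis if $\operatorname{Var}\gamma(t)\ge\tau^2$, and is trivial otherwise. Since $\operatorname{Var}\gamma(t)\le\mathsf E\|z-\gamma(t)\|_2^2$, we get $\int h_a\,d\pi<0$.

The set of $h\in C(I)$ that dominate some $h_a$ is convex, because $h_a(t)$ is convex in $a$. Suppose it missed the open cone of strictly negative functions. The Hahn–Banach theorem would then give a prior with $\int h_a\,d\pi\ge0$ for all $a$, which we have just excluded. So there is $a_z$ with $h_{a_z}<0$ on $I$.

For general $z$, project $z$ onto $I^k$, which does not increase its distance to any $\gamma(t)$. Round the result to a point $z'$ of a finite $\delta\tau^2/(8\sqrt k)$-net of $I^k$. Rounding adds at most $\delta\tau^2/2$ to the squared distance, so $a(\cdot,z)=a_{z'}$ satisfies (2.6). $\square$

*Proof of Lemma 2.6.* For $r\ge2$, the function $\frac12\|\cdot\|_r^2$ is $(r-1)$-smooth with respect to $\|\cdot\|_r$. Also $\|h\|_r^2\le e\|h\|_\infty^2$ and $e(r-1)\le L$. Therefore
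$$
\Psi(\theta+h)\le\Psi(\theta)+\langle\nabla\Psi(\theta),h\rangle+\tfrac12\|h\|_\infty^2 .
$$
Let $G(\theta)=\langle\theta,w^*-w_0\rangle-\Psi(\theta)$. Then $G(0)=0$, and $G\le L\|w^*-w_0\|_1^2/2$ everywhere.

Let $i$ be the row read at step $l$, and write $\gamma_l=\gamma(X_i^\top\beta)$ and $a_l=a(y_i,z_l)$. By (2.7),
$$
G(\theta_{l+1})-G(\theta_l)\ge\langle a_l-z_l,\gamma_l-z_l\rangle-\tfrac12\|a_l-z_l\|_2^2
=\tfrac12\big(\|z_l-\gamma_l\|_2^2-\|a_l-\gamma_l\|_2^2\big).
$$
Given $i$ and the past, $y_i$ has law $P_{X_i^\top\beta}$. Summing over $l$ and using (2.6), we get
$$
\delta\sum_{l=1}^N\mathsf E\|z_l-\gamma_l\|_2^2\le2N\delta\tau^2+L\|w^*-w_0\|_1^2 .
$$
Given the past, $i$ is uniform on a set of at most $n$ rows that contains $U$. Hence
$$
\mathsf E\|z_l-\gamma_l\|_2^2\ge\mathsf E\,\frac1n\sum_{i\in U}\|M_i(w_l-w^*)\|_2^2 .
$$
Jensen's inequality over $l$ completes the proof. $\square$

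*Proof of Lemma 2.7.* For any $d$, (2.1) gives
$$
\|\beta\|_1-\|\beta+d\|_1\le2\sqrt s\,\|d\|_2-\|d\|_1\le2\sqrt s\,\rho_U(d)-\tfrac12\|d\|_1. \tag{2.8}
$$
Comparing the minimizer with $\beta$, we obtain
$$
\rho_U(d)\le2\rho_U(\bar v-\beta)+\tfrac12\rho_U(d)-\frac{\|d\|_1}{8\sqrt s}.
$$
So $\rho_U(d)+\|d\|_1/(4\sqrt s)\le4\rho_U(\bar v-\beta)$. Together with (2.1), this gives both claims. $\square$

### 2.3 Proofs of the lower bounds

The designs are of the hidden-direction type introduced in [9]. Low-degree bounds for testing a sparse hidden direction in Gaussian data appear in [10].

Let $\pi$ have mean $c$ and variance $\tau^2$. Draw a uniformly random set $S\subset\{1,\dots,p\}$ of size $s$, and put $u=\mathbf 1_S/\sqrt s$ and $\beta=(c,\tau u)$. Independently of $S$, draw i.i.d. pairs $(t_i,y_i)$ with $y_i\sim P_{t_i}$. Put $\zeta_i=(t_i-c)/\tau$, so that $|\zeta_i|\le b:=2/\tau$. Row $i$ of the design is $(1,x_i)$, where $x_i$ is drawn given $(S,t_i)$, independently of everything else, in one of two ways.

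- *Sign design.* Here $t_i$ is a draw from $\pi$, rounded to the nearest point of $I$ at which $\sqrt s\,\zeta_i$ is an integer with the parity of $s$. The vector $x_i$ is uniform on $\{x\in\{\pm1\}^p:\langle x,u\rangle=\zeta_i\}$. This set is nonempty for large $s$.
- *Gaussian design.* Here $t_i\sim\pi$ and $x_i\sim N(\zeta_iu,\mathrm{Id}-uu^\top)$.

In both cases $X_i^\top\beta=t_i\in I$, and (1.1) holds given $(X,\beta)$.

**Lemma 2.8.** *There is an absolute constant $C_0$ such that, for both designs and $n\ge C_0s\ln p$, Condition H2 holds with $\kappa=1/2$ and $q=o(1)$, with probability tending to one.*

**Lemma 2.9.** *Let $S$ be uniform as above and let $\mu$ be a probability measure on $\mathbb R^n$. Suppose that, given $S$, the columns outside $S$ are i.i.d. with law $\mu$ and independent of the columns in $S$. Suppose also that, for $A\subset S$ with $|A|\le D$, the columns in $A$ have a density $L_A$ with respect to $\mu^{\otimes A}$ which does not depend on $S$ and satisfies*
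$$
\int L_A^2\,d\mu^{\otimes A}\le\Lambda^{|A|},\qquad\text{where }\Lambda\ge1\text{ and }\Lambda Ds^2/p\le1/100 .
$$
*Let $F$ be a sum of functions in $L^2(\mu^{\otimes p})$, each depending on at most $D$ columns. Then for every $j$,*
$$
\mathsf E\big(F-\mathbf 1\{j\in S\}\big)^2\ge(1-1/s)\,s/p .
$$

*Proof of Theorem 2.2 and Corollary 2.3 (2).* Choose $\pi$ with variance at least $\tau^2$ and $\operatorname{Var}\mathsf E(t\mid y)<\delta\operatorname{Var}t$. Increasing $\tau$ only strengthens (2.4), so we may take $\tau^2=\operatorname{Var}t$. Use the sign design.

We have
$$
\mathsf E\big[\mathsf E(\zeta_i\mid y_i)^2\big]=\sup_{|T|\le b}\mathsf E\big[2T(y_i)\zeta_i-T(y_i)^2\big].
$$
The conditional expectations given $t_i$ of the terms on the right are equicontinuous in $t_i$. So rounding changes the supremum by $o(1)$. By Chebyshev's inequality, with probability tending to one,
$$
\frac1n\sum_{i=1}^n\mathsf E(\zeta_i\mid y_i)^2\le\delta. \tag{2.9}
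$$
Condition on responses that satisfy (2.9). The set $S$ remains uniform, and given $S$ the rows remain independent.

Let $m_l(\zeta)$ be the mean, given $\zeta_i=\zeta$, of a product of $l$ distinct coordinates of $x_i$ in $S$. Multiplying such a product by $\sum_{j\in S}x_{ij}=\sqrt s\,\zeta$ gives
$$
\sqrt s\,\zeta\,m_l=l\,m_{l-1}+(s-l)\,m_{l+1},\qquad m_0=1,\quad m_1=\zeta/\sqrt s .
$$
For $l\le s/2$ this yields $|m_{l+1}|\le2b|m_l|/\sqrt s+2l|m_{l-1}|/s$. By induction, $|m_l|\le\sqrt{l!}\,(M/\sqrt s)^l$ with $M=2b+2$.

Let $A\subset S$ have size $a\le D$. By Parseval's identity, the density of $(x_{ij})_{j\in A}$ with respect to the uniform law has second moment
$$
\sum_{l=0}^a\binom al\mathsf E\big(m_l(\zeta_i)\mid y_i\big)^2
\le1+\frac as\,\mathsf E(\zeta_i\mid y_i)^2+\sum_{l\ge2}\Big(\frac{M^2a}s\Big)^l .
$$
For large $s$ the last sum is at most $\delta a/s$, because $D=o(s)$. Multiply over the rows and use (2.9). With $\mu$ uniform on $\{\pm1\}^n$, we get
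$$
\int L_A^2\,d\mu^{\otimes A}\le\exp(2\delta na/s)\le p^{a/4}.
$$
Since $p\ge s^4$ and $D=o(s)$, Lemma 2.9 applies with $\Lambda=p^{1/4}$. Apply it to $F=\sqrt s\,\widehat\beta_j/\tau$ and sum over $j$. The conditional risk is then at least $(1-1/s)\tau^2$, which proves (2.4). The claim on the design is Lemma 2.8.

For Corollary 2.3 (2), put $c_0=1/(9C_0)$. Choose $\tau$ with $\delta(\tau)<\delta:=J'\tau^2$, and take $n=\lfloor s\ln p/(8\delta)\rfloor$. Then $n\ge C_0s\ln p$ for large $s$, and $\tau^2=(1-o(1))\,s\ln p/(8J'n)$. $\square$

*Proof of Theorem 2.4 (2).* Use the Gaussian design and condition on the responses. Let $h_l$ be the orthonormal Hermite polynomials. The hypotheses give $\mathsf E(h_l(\zeta_i)\mid y_i)=0$ for $1\le l<k$.

Let $A\subset S$ have size $a\le D\le s/2$. Given $\zeta_i$, the vector $(x_{ij})_{j\in A}$ is standard normal except along $\mathbf 1_A/\sqrt a$, where it is $N(\zeta_i\sqrt{a/s},\,1-a/s)$. By Mehler's formula, its density given $y_i$, with respect to the standard normal law, has second moment
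$$
1+\sum_{l\ge k}(a/s)^l\,\mathsf E\big(h_l(\zeta_i)\mid y_i\big)^2
\le1+(2a/s)^k\sup_{|\zeta|\le b}\sum_{l\ge0}2^{-l}h_l(\zeta)^2 .
$$
The last series equals $(2/\sqrt3)e^{\zeta^2/3}$. Since $n(a/s)^k\le a$, Lemma 2.9 applies with a constant $\Lambda$, and (2.4) follows as before. The bound on the entries follows from the Gaussian tail bound, and Condition H2 from Lemma 2.8. $\square$

*Proof of Lemma 2.8.* Condition on $S$. The rows are then i.i.d. By Markov's inequality, it suffices to show that a fixed set $U$ of $\lceil n/2\rceil$ rows is good with probability tending to one.

Write $x_i=\zeta_iu+o_i$. Given $\zeta_i$, the vector $o_i$ is centered and
$$
\mathsf E\big(e^{\langle v,o_i\rangle}\mid\zeta_i\big)\le e^{\|v\|_2^2}\qquad\text{for all } v .
$$
This is clear for the Gaussian design. In the sign design the coordinates are negatively associated [12], so Hoeffding's lemma gives the bound $e^{\|v\|_2^2/2}$ when all entries of $v$ have the same sign. The Cauchy–Schwarz inequality gives the general case. The covariance of $o_i$ is $\mathrm{Id}-uu^\top$, except that in the sign design the $S\times S$ block is multiplied by $(s-\mathsf E\zeta_i^2)/(s-1)=1+o(1)$.

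Let $s'=s+1$, and let bars denote averages over $U$. With probability tending to one, the following hold for an absolute constant $C$.

- $\bar\zeta=o(1)$ and $\overline{\zeta^2}=1+o(1)$.
- $\|\bar o\|_\infty$ and $\|\overline{\zeta o}\|_\infty$ are at most $C\sqrt{\ln p/n}$. This follows from the sub-Gaussian bound given the $\zeta_i$.
- Every principal submatrix of $\overline{oo^\top}-\mathsf E\,o_io_i^\top$ of order $2s'$ has norm at most $C\sqrt{s\ln p/n}$. This is the sample covariance bound for sub-Gaussian rows [20, Remark 5.40], with a union bound over the submatrices.

Let $\Sigma=X_U^\top X_U/|U|$. For large $C_0$ it follows that all principal submatrices of $\Sigma-\mathrm{Id}$ of order $2s'$ have norm at most $1/25$.

Sort the coordinates of any $d$ by decreasing magnitude and cut them into blocks of size $s'$. The $\ell_2$-norms of the blocks sum to at most $\|d\|_2+\|d\|_1/\sqrt{s'}$. Hence
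$$
\|d\|_2\le\sqrt{d^\top\Sigma d}+\tfrac15\big(\|d\|_2+\|d\|_1/\sqrt{s'}\big).
$$
Since $d^\top\Sigma d\le2\|X_Ud\|_2^2/n$, this gives (2.1) with sparsity $s'$ and $\kappa=1/2$. $\square$

*Proof of Lemma 2.9.* Norms below are those of $L^2(\mu^{\otimes p})$. Take the Hoeffding decomposition $F=\sum_{|A|\le D}F_A$, in which $F_A$ depends on the columns in $A$ and is centered in each of them. Then $\|F\|^2=\sum\|F_A\|^2$.

For disjoint $A$ and $B$, put $F_{A,B}=\int F_{A\cup B}L_A\,d\mu^{\otimes A}$, taken to be zero if $|A\cup B|>D$. This function depends on the columns in $B$ and is centered in each of them. It satisfies $\|F_{A,B}\|\le\Lambda^{|A|/2}\|F_{A\cup B}\|$. Moreover,
$$
\mathsf E\big(F\mid S,(V_j)_{j\notin S}\big)=\sum_{B\cap S=\emptyset}\ \sum_{A\subset S}F_{A,B}, \tag{2.10}
$$
and terms with different $B$ are orthogonal.

We first bound $\mathsf EF^2$ from below by Jensen's inequality, following an idea of [18]. Apply it to (2.10), and then to the average over $S$ given $B\cap S=\emptyset$. This gives
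$$
\mathsf EF^2\ge\sum_{|B|\le D}\Pr(B\cap S=\emptyset)\,\|F_B+R_B\|^2,\qquad
R_B=\sum_{A\ne\emptyset}\Pr(A\subset S\mid B\cap S=\emptyset)\,F_{A,B},
$$
where $A$ runs over sets disjoint from $B$. Here $\Pr(B\cap S=\emptyset)\ge1-Ds/p\ge1/2$, and the conditional probability is at most $(2s/p)^{|A|}$. By the Cauchy–Schwarz inequality,
$$
\|R_B\|^2\le\sum_{A\ne\emptyset}\Big(\frac{4\Lambda Ds^2}{p^2}\Big)^{|A|}\cdot\sum_AD^{-|A|}\|F_{A\cup B}\|^2 .
$$
The first factor is at most $e^{0.04}-1$. The second, summed over $B$, is at most $(1+1/D)^D\|F\|^2\le e\|F\|^2$. So $\sum_B\|R_B\|^2\le\|F\|^2/4$, and therefore $\mathsf EF^2\ge\|F\|^2/8$.

Next, $\mathsf E(F\mid j\in S)=\sum_A\Pr(A\subset S\mid j\in S)\,F_{A,\emptyset}$, and these probabilities are at most $(s/p)^{|A\setminus\{j\}|}$. Hence
$$
\mathsf E(F\mid j\in S)^2\le(1+\Lambda)(1+\Lambda s^2/p^2)^p\,\|F\|^2\le4\Lambda\|F\|^2 .
$$
Combining the two bounds,
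$$
\mathsf E\big(F-\mathbf 1\{j\in S\}\big)^2\ge\frac sp-\frac{4s\sqrt\Lambda}p\|F\|+\frac{\|F\|^2}8\ge\frac sp\Big(1-\frac{32\Lambda s}p\Big).
$$
Finally, $32\Lambda s/p\le1/s$. $\square$

## 3 Regular models and regression with noise inside the link

### 3.1 Regular models

Call the model *regular* if $t\mapsto P_t$ is injective and continuously differentiable in total variation, with derivative $\dot P_t\ne0$ on $I$. The next result shows that all regular models admit the same statistical rate, while every integer power of $s$ occurs as a computational threshold. Part (1) is of a known type (cf. [5, 7]) and is included for comparison.

**Proposition 3.1.** *(1) Suppose the model is regular, $\beta\in\mathcal D(I)$ is $s$-sparse, and the set of all rows is good. Then a search over all supports gives $\|\widehat\beta-\beta\|_2^2\le Cs\ln p/(\kappa^2n)$ with probability at least $1-p^{-s}$, where $C$ depends only on the model.*

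*(2) Every regular model has $k^*<\infty$.*

*(3) For each $k\ge2$ there is a regular model to which both parts of Theorem 2.4 apply.*

*Proof.* The divided difference $(P_t-P_{t'})/(t-t')$, extended by $\dot P_t$ to the diagonal, is continuous and nonzero on $I^2$. By compactness there is a bounded vector statistic $T$ whose mean $g$ is $C^1$ and satisfies, for some $a,b>0$,
$$
a|t-t'|\le\|g(t)-g(t')\|_2\le b|t-t'| .
$$

(1) Let $r=\sqrt{s\ln p}$, and measure distances by $\|X(v-v')\|_2$. For each support of size $s$, take a maximal $r$-separated set of vectors in $\mathcal D(I)$ supported there. Let $\widehat\beta$ minimize $\sum_i\|T(y_i)-g(X_i^\top v)\|_2^2$ over the union $\mathcal N$ of these sets.

Fix $v^0\in\mathcal N$ within $r$ of $\beta$. At most $p^s(2l+1)^s$ points of $\mathcal N$ lie within $lr$ of $v^0$. Let $v$ be at distance at least $lr$ from $v^0$, with $l\ge4b/a$, and put $\Delta=g(Xv)-g(Xv^0)$. Then $v$ can be preferred to $v^0$ only if
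$$
\langle T(y)-g(X\beta),\Delta\rangle\ge\|\Delta\|_2^2/4 .
$$
By Hoeffding's inequality this has probability at most $p^{-cl^2s}$, where $c>0$ depends on the model. Summing over large integers $l$ gives $\|X(\widehat\beta-\beta)\|_2=O(r)$ with the stated probability. Now apply (2.1) to the $2s$-sparse vector $\widehat\beta-\beta$.

(2) Choose a vector polynomial $Q$ with $\|Q'-g'\|_2\le a/2$ on $I$. Then $\langle Q(t)-Q(t'),g(t)-g(t')\rangle\ge a^2(t-t')^2/2$. So for every prior,
$$
\sum_l\operatorname{Cov}\big(Q_l(t),T_l(y)\big)\ge\tfrac12a^2\operatorname{Var}t .
$$
Hence no prior is $(\deg Q)$-blind.

(3) Let $H_l$ be the monic Hermite polynomials and let $R$ be the largest zero of $H_{k+2}$. On $\mathcal Y=\{0,\dots,4\}$, put
$$
P_t(l)=\tfrac15+\alpha H_{k+l}(Rt),\qquad l=0,1,2,3,
$$
with $\alpha>0$ small and the remaining mass at 4. We have $xH_l=H_{l+1}+lH_{l-1}$, and $H_{k+1}$ and $H_{k+2}$ have no common zero. So $t$ is a smooth function of the vector $P_t$, and the model is regular.

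Let $Rt$ follow the Gauss–Hermite quadrature rule with $k+2$ nodes. This rule reproduces normal moments up to order $2k+3$. By orthogonality, $t^j$ is uncorrelated with each $\mathbf 1\{y=l\}$ for $j<k$. So this prior meets the hypothesis of Theorem 2.4 (2).

A $k$-blind prior would satisfy
$$
0=\operatorname{Cov}\big(H_k(Rt),\mathbf 1\{y=0\}\big)=\alpha\operatorname{Var}H_k(Rt),
$$
so its support would have at most $k$ points. On such a set every function is a polynomial of degree below $k$. Then $t$ would be independent of $y$, which contradicts injectivity. $\square$

### 3.2 Polynomial links with a noise-corrupted index

Section 3.3 of [6] considers the model
$$
y_i=f(X_i^\top\beta+\xi_i)+\epsilon_i \tag{3.1}
$$
with known noise law. The sufficient condition given there requires $f$ to be strictly monotone. Without $\xi$, some such assumption is unavoidable, because even an intercept is not identifiable unless $f$ is injective. We show that Gaussian $\xi$ removes the need for it when $f$ is a polynomial.

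From now on $\xi_i\sim N(0,\sigma^2)$ with $\sigma>0$, and $\phi_\sigma$ denotes its density. The $\epsilon_i$ are i.i.d. with known law and independent of the $\xi_i$. We assume that their characteristic function is nonzero on a dense set, as it is for every sub-Gaussian law. The family $P_t$ is the image of a Gaussian location family under a Markov kernel, so it is $C^1$ in total variation. Taking Fourier transforms shows that a linear relation among the $P_t$ or the $\dot P_t$ holds if and only if it holds with $\epsilon=0$.

**Theorem 3.2.** *Let $f$ in (3.1) be a nonconstant polynomial. The following are equivalent.*

*(a) There is no $m\in I$ with $f(2m-x)\equiv f(x)$.*

*(b) The model is regular.*

*(c) Some bounded statistic $T$ has mean $g$ with $g'\ge1$ on $I$.*

*In this case $J>0$. Further, let $G'=g$, $q\in(0,1)$ and $\lambda=\|T\|_\infty\max_j\|V_j\|_2\sqrt{2\ln(2p/q)}$. Suppose $\beta\in\mathcal D(I)$ is $s$-sparse and the set of all rows is good. Then the convex program*
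$$
\widehat\beta=\arg\min_{v\in\mathcal D(I)}\Big\{\sum_{i=1}^n\big[G(X_i^\top v)-T(y_i)X_i^\top v\big]+4\lambda\|v\|_1\Big\}
$$
*satisfies $\|\widehat\beta-\beta\|_2\le48\lambda\sqrt s/(\kappa^2n)$ with probability at least $1-q$.*

Transforming the response is a familiar device for Gaussian designs (cf. [8]). Here one transformation serves for all designs. Our proof gives no explicit bound on $\|T\|_\infty$, which can be very large when $\sigma$ is small.

*Proof.* Clearly (c) implies (b). If $f$ is symmetric about $m\in I$, then $P_{m+h}=P_{m-h}$ for all real $h$, so $\dot P_m=0$. Thus (b) implies (a).

Suppose (c) fails. Then the subspace of $C(I)$ formed by the functions $t\mapsto\int T\,d\dot P_t$ contains no strictly positive function. By the Hahn–Banach theorem, there is a probability measure $\nu$ on $I$ with $\int\dot P_t\,\nu(dt)=0$. Put $w=\nu*\phi_\sigma$, an entire function that is positive on $\mathbb R$. Then
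$$
\int_{\{f>a\}}w'(x)\,dx=0\qquad\text{for all real } a. \tag{3.2}
$$
This property is preserved when $f$ is multiplied by a nonzero constant, so let $f$ be monic of degree $N$. If $N$ is odd and $a$ is large, then $\{f>a\}$ is a half-line, and (3.2) contradicts $w>0$. So $N$ is even.

Near complex infinity, write $f=\psi^N$ with $\psi(x)=x+O(1)$ holomorphic and real on the real axis. Let $\chi=\psi^{-1}$ and $W=w\circ\chi$. For large $|z|$, the roots of $f(x)=z^N$ are the points $\chi(\omega z)$ with $\omega^N=1$. For large real $z$, (3.2) with $a=z^N$ says that $W(z)=W(-z)$. By the identity theorem this holds for all large complex $z$. Therefore the group
$$
\Gamma=\{\omega:\ \omega^N=1,\ W(\omega z)\equiv W(z)\}
$$
has even order.

Suppose first that $|\Gamma|\ge4$. Then some $\omega\in\Gamma$ has $|\arg(i\omega)|\le\pi/6$. For real $x$ with $|x|\to\infty$,
$$
w(ix)=W(\omega\psi(ix))=w\big(i\omega x+O(1)\big).
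$$
This is bounded, because $\operatorname{Re}(i\omega x+O(1))^2\ge x^2/2-O(|x|)$. On the other hand,
$$
w(ix)=e^{x^2/(2\sigma^2)}\int e^{ixt/\sigma^2}\phi_\sigma(t)\,\nu(dt).
$$
So the Fourier transform of the nonzero measure $\phi_\sigma\,d\nu$ has Gaussian decay, and this measure has a real analytic density. That is impossible, since it vanishes outside $I$. Hence $\Gamma=\{\pm1\}$.

We now show that $\iota(x)=\chi(-\psi(x))$ extends to an entire function. Let $x_1,\dots,x_N$ be the roots of $f(\cdot)-f(x)$. Consider the following polynomials in $h$:
$$
\prod_{j}\big(h+w(x_j)-w(x)\big),\qquad\sum_jx_j\prod_{l\ne j}\big(h+w(x_l)-w(x)\big).
$$
Their coefficients are symmetric in the roots. They are therefore holomorphic in $x$ off a finite set, and being locally bounded, they are entire. Let $A(x)$ be the coefficient of $h^2$ in the first polynomial and $B(x)$ the coefficient of $h$ in the second.

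Near infinity, exactly two of the functions $w(x_j)-w(x)$ vanish identically, namely those with $x_j=x$ and $x_j=\iota(x)$. So $A$ is the product of the others, $A\not\equiv0$, and $B=(x+\iota(x))A$. Thus $\iota=B/A-x$ extends meromorphically to $\mathbb C$. The identity $f\circ\iota=f$ rules out poles.

Since $\iota(x)+x$ is bounded, Liouville's theorem gives $\iota(x)=2m-x$, with $m$ real. So both $f$ and $w$ are symmetric about $m$. The probability density $w$ has the same mean as $\nu$, and hence $m\in I$. Thus (a) fails, and the equivalence is proved.

By (2.5), (c) gives $J>0$. For the last claim, put $d=\widehat\beta-\beta$ and let $\rho=\rho_U(d)$, with $U$ the set of all rows. By Hoeffding's inequality, $\|X^\top(T(y)-g(X\beta))\|_\infty\le\lambda$ with probability at least $1-q$. On this event, $G''\ge1$ and (2.8) give
$$
\tfrac12\kappa^2n\rho^2\le\lambda\|d\|_1+4\lambda\big(\|\beta\|_1-\|\widehat\beta\|_1\big)\le8\lambda\sqrt s\,\rho-\lambda\|d\|_1 .
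$$
So $\rho\le16\lambda\sqrt s/(\kappa^2n)$ and $\|d\|_1\le8\sqrt s\,\rho$. By (2.1), $\|d\|_2\le3\rho$. $\square$

### 3.3 An analytic link with a computational gap

Theorem 3.2 does not extend to all analytic links. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Proposition 3.3.** *In (3.1), let $\sigma=1$ and*
$$
f(x)=2\Phi(x+1)-\Phi(x)-\Phi(x-1).
$$
*Then the model is regular, $J=0$ and $k^*=2$.*

For this model, and fixed $K$ and $\kappa$, any fixed accuracy is reached by exhaustive search with $O(s\ln p)$ observations, and in polynomial time with $O(s^2\ln p)$. On the designs of Theorem 2.4 (2), estimators of degree $D$ fail whenever $n\le s^2/D$.

*Proof.* We have
$$
f'(x)=2\phi(x+1)-\phi(x)-\phi(x-1)=\phi(x+1)\big(2-e^{x+1/2}-e^{2x}\big).
$$
So $f$ rises strictly from 0 to its maximum and then falls strictly to 0. It follows that $\int T(f(x))f'(x)\,dx=0$ for all bounded $T$, which gives $2P_{-1}=P_0+P_1$.

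Let $\pi$ put masses $0.6$, $0.3$, $0.1$ at $-1$, $0$, $1$. Then
$$
\int\big(t+\tfrac12\big)P_t\,\pi(dt)=0.15\,(P_0+P_1-2P_{-1})=0 .
$$
Thus $\mathsf E(t\mid y)=-1/2$. So $\pi$ is 1-blind and $J=0$.

For the rest we may take $\epsilon=0$. For $0<a<\max f$, the set $\{f>a\}$ is a bounded interval. Let $m_a$ be its midpoint. The function $f$ is the convolution of $\phi$ with $2\cdot\mathbf 1_{[-1,0]}+\mathbf 1_{[0,1]}$, which has no center of symmetry. Convolution with $\phi$ is injective, so $f$ has no center of symmetry either. Hence $m_a$ is not constant in $a$.

The function $g_a(t)=\Pr\{f(t+\xi)>a\}$ is strictly decreasing in $|t-m_a|$, and its derivative vanishes only at $m_a$. If $P_t=P_{t'}$ with $t\ne t'$, then $m_a=(t+t')/2$ for all $a$. If $\dot P_t=0$, then $m_a=t$ for all $a$. Both are impossible, so the model is regular.

Finally, a 2-blind prior has $\operatorname{Cov}((t-m_a)^2,g_a(t))=0$ for each $a$. By strict monotonicity, $|t-m_a|$ is then almost surely constant. So the prior has two atoms, and their midpoint equals $m_a$ for all $a$. This is again impossible, and hence $k^*=2$. $\square$
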